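# On Convergence of Optimistic TD(λ) Policy Iteration in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic policy iteration simulates the current greedy policy, moves the value estimates a small step toward the observed returns, and immediately recomputes the greedy policy. Tsitsiklis (2002) proved its convergence for discounted Markov decision processes (MDPs), and later work covered problems in which every policy terminates. We prove convergence of the TD(λ) form of the method, for every λ ∈ (0,1), without discounting or termination. In weakly communicating average-reward MDPs, with any Robbins–Monro step sizes, the iterates almost surely stay bounded and approach the solution set of the optimality equation. With moderately smaller step sizes, such as $n^{-a}$ with $4/5<a\le1$, no condition on the finite MDP is needed: the greedy policies are eventually optimal, and the iterates converge to a single solution once their drift is removed. Stochastic shortest path problems with improper policies are a special case. By contrast, the method can fail when every rollout has the same length $m\ge2$.

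## 1 Introduction

The subject of this paper is simulation-based policy iteration for finite MDPs whose operation never ends. Evaluating a policy accurately by simulation is expensive. A common remedy is to collect a few multi-step returns, adjust the value estimates slightly, and improve the policy at once. This is *optimistic policy iteration* (Bertsekas and Tsitsiklis, 1996). Its mean update is in general neither monotone nor continuous, because an entire rollout changes whenever the greedy policy does.

Tsitsiklis (2002) established almost sure convergence of the Monte Carlo and TD(λ) forms in discounted problems when all states are updated at the same rate. He left undiscounted problems open. Chen (2018) and Liu (2021) treated stochastic shortest path problems in which every policy terminates. Recent work examines the update rates: Oliviers and Vinnicombe (2026) relax uniformity for action values, and Chen (2026) shows that nonuniform sampling can produce cycles. None of these results covers policies that run forever without discounting.

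The average-reward literature offers results on several neighboring methods. Multi-step temporal-difference learning converges for a fixed policy (Tsitsiklis and Van Roy, 1999; Blaser et al., 2026). Noise-free modified policy iteration converges in strongly aperiodic models under unichain or communication conditions (van der Wal, 1981). Approximate policy iteration has performance bounds in terms of its evaluation errors (Murthy et al., 2023). Among one-step methods, Q-learning based on relative value iteration (RVI) converges (Abounadi et al., 2001; Wan et al., 2021), to a single point under additional conditions (Yu et al., 2025), and has been combined with a decomposition to solve multichain problems (Yu and Heidt, 2026). We know of no convergence theorem for Tsitsiklis's method under the average-reward criterion, even for unichain MDPs.

Our starting point is the analysis of RVI Q-learning by Wan, Yu, and Sutton (2024). They showed that neither a contraction nor a unique solution is needed. In a weakly communicating MDP, the optimality equation *with zero rewards* has only constant solutions, which prevents the iterates from escaping to infinity. The reward-rate estimate acts only along the constant direction, so it can be separated from the rest of the dynamics. We carry this idea over to optimistic policy iteration.

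Our first result is almost sure convergence in weakly communicating MDPs under the Robbins–Monro conditions alone (Theorem 3.1). The theorem of Wan et al. (2024) requires a nonexpansive update and does not apply here. In its place, we show that every bounded trajectory of the limiting dynamics with an infinite past is an equilibrium (Lemma 5.1). Applied with zero rewards, this gives stability. Applied with the actual rewards, it gives convergence.

Our second result removes all conditions on the MDP, at the price of somewhat smaller step sizes (Theorem 4.1). The zero-reward equation may now have nonconstant solutions, and the iterates can drift along them. The main new estimate (Lemma 5.4) bounds the current Bellman residual from below by the average past drift, state by state. It forces the drift to be proportional to the optimal reward rate. As a consequence, the TD(λ) method solves stochastic shortest path problems even when some policies never terminate (Corollary 4.1).

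Section 2 gives background. Section 3 introduces the algorithm and treats weakly communicating MDPs, and Section 4 treats general MDPs. Section 5 contains the convergence proofs, and Section 6 discusses remaining questions.

## 2 Background

We fix notation and recall the facts about optimality equations and λ-policy iteration that the proofs use.

### 2.1 Average-Reward MDPs

Consider finite state and action spaces $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'\mid s,a)$, and random rewards with means $r(s,a)$ and finite variances. A *policy* is a map $\pi:\mathcal S\to\mathcal A$, with reward vector $r_\pi$ and transition matrix $P_\pi$. Its vector of reward rates is $g_\pi=P_\pi^\infty r_\pi$, where $P_\pi^\infty$ is the Cesàro limit of the powers of $P_\pi$. The optimal reward rate is $g^*=\max_\pi g_\pi$, and $\pi$ is *optimal* if $g_\pi=g^*$.

Maxima and inequalities of vectors are componentwise. A scalar added to a vector is added to every component. We write $\|\cdot\|$ for the max-norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{sp}(v)=\max_s v(s)-\min_s v(s)$.

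Define the Bellman residuals
$$B_\pi v=r_\pi+P_\pi v-v,\qquad Bv=\max_\pi B_\pi v.$$
A policy is *greedy* for $v$ if $B_\pi v=Bv$. Since $P_\pi^\infty P_\pi=P_\pi^\infty$,
$$g_\pi=P_\pi^\infty B_\pi v\qquad\text{for every }v. \tag{2.1}$$

### 2.2 Optimality Equations and Their Solutions

Every finite MDP has a vector $h^*$ and an optimal policy $\pi^*$ such that
$$P_\pi g^*\le g^*=P_{\pi^*}g^*,\qquad B_\pi h^*\le g^*=B_{\pi^*}h^*\qquad\text{for all }\pi \tag{2.2}$$
(Puterman, 1994, Section 9.1; see also Zurek and Chen, 2025, Section 1.1). With $\Pi_g=\{\pi:P_\pi g^*=g^*\}$, the *optimality equation* is
$$\max_{\pi\in\Pi_g}B_\pi h=g^*. \tag{2.3}$$
When $g^*=r_*\mathbf 1$ is constant, it reads $Bh=r_*\mathbf 1$.

An MDP is *weakly communicating* if it has one closed communicating class and every state outside this class is transient under every policy. Then $g^*$ is constant, although two solutions of (2.3) need not differ by a constant. We use the following fact.

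**Lemma 2.1** (Wan et al., 2024, Lemma 5.1). *In a weakly communicating MDP, $\max_\pi P_\pi v=v$ holds only for constant vectors $v$.*

### 2.3 λ-Policy Iteration

Fix $\lambda\in(0,1)$ and put
$$\mu=\frac1{1-\lambda},\qquad G_\pi=\sum_{j\ge0}\lambda^jP_\pi^j,\qquad K_\pi=(1-\lambda)P_\pi G_\pi.$$
The matrix $K_\pi$ is stochastic and $G_\pi\mathbf 1=\mu\mathbf 1$. From $G_\pi=I+\lambda P_\pi G_\pi$ we get
$$G_\pi=I+(\mu-1)K_\pi,\qquad (P_\pi-I)G_\pi=G_\pi(P_\pi-I)=K_\pi-I. \tag{2.4}$$
In particular, for all $v$ and $h$,
$$G_\pi B_\pi v=G_\pi B_\pi h+(K_\pi-I)(v-h). \tag{2.5}$$
The λ-policy iteration of Bertsekas and Ioffe (1996) replaces $v$ by $v+G_\pi Bv$, where $\pi$ is greedy for $v$. The algorithm studied next is its stochastic, small-step counterpart.

## 3 Convergence in Weakly Communicating MDPs

Section 3.1 describes the algorithm and its conditions. Section 3.2 states the first convergence theorem.

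### 3.1 Algorithmic Framework

Let $V_0\in\mathbb R^{\mathcal S}$ be arbitrary. At iteration $n$, choose any policy $\pi_n$ greedy for $V_n$. From each state $s$, simulate $\pi_n$ for an independent random number $\tau$ of steps, where $\Pr(\tau>j)=\lambda^j$ for $j\ge0$. Then set
$$V_{n+1}(s)=V_n(s)+\alpha_n\Big(\sum_{j=1}^{\tau}\big(R_j-f(V_n)\big)+V_n(S_\tau)-V_n(s)\Big). \tag{3.1}$$
As in RVI Q-learning, the scalar $f(V_n)$ estimates the reward rate.

The bracket in (3.1) is a sum of $\tau$ temporal differences, and its conditional mean is the $s$-component of $G_{\pi_n}(BV_n-f(V_n)\mathbf 1)$. We therefore analyze the general recursion
$$V_{n+1}=V_n+\alpha_n\big(G_{\pi_n}BV_n-\mu f(V_n)\mathbf 1+\xi_{n+1}\big),\qquad \pi_n\text{ greedy for }V_n. \tag{3.2}$$
Here $V_n$, $\pi_n$, and $\xi_n$ are adapted to a filtration $\{\mathcal F_n\}$.

**Assumption 3.1** (reward-rate estimate). *The function $f$ is Lipschitz, and there is $u>0$ with $f(v+c\mathbf 1)=f(v)+uc$ for all $v$ and all $c\in\mathbb R$.*

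**Assumption 3.2** (step sizes). *The numbers $\alpha_n\in(0,1]$ are deterministic, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.*

**Assumption 3.3** (noise). *For a deterministic $C$, we have $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le C(1+\|V_n\|^2)$.*

For example, $f$ may be one component of $v$, the mean of the components, or their maximum. Assumption 3.3 holds for (3.1) because $\tau$ and the rewards have finite variances. It also holds for the λ-weighted sum of temporal differences along an infinite rollout. A third possibility is to update a single state, drawn with fixed probabilities $\rho(s)>0$, and divide its increment by $\rho(s)$.

**Example 3.1** (action values). A model-free version keeps estimates $Q_n(s,a)$ and takes $\pi_n(s)\in\arg\max_aQ_n(s,a)$. A rollout starts with the pair $(s,a)$, then follows $\pi_n$, and ends with the value $\max_{a'}Q_n(S_\tau,a')$.

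This is (3.2) for the MDP whose states are the pairs $(s,a)$ and whose actions are the policies $\pi$. In that MDP, the reward is $r(s,a)$ and the next state is $(s',\pi(s'))$ with probability $P(s'\mid s,a)$. It is weakly communicating whenever the original MDP is (Wan et al., 2024, Section 7.2). ∎

**Example 3.2** (one trajectory, no resets). In a communicating MDP, let the agent follow $\pi_n$, except that with probability $1-\lambda$ it explores by taking a uniformly random action. The exploratory steps cut the trajectory into segments of geometric length. End iteration $n$ once every pair has begun a completed segment, and update each pair with its first such segment. By the strong Markov property, each of these segments has the law required in Example 3.1. Assumption 3.3 does not require independence between them. ∎

### 3.2 Main Results

For an MDP with constant optimal reward rate $r_*$, let
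$$\mathcal V_\infty=\{v:Bv=r_*\mathbf 1,\ f(v)=r_*\}.$$

**Theorem 3.1** (convergence theorem). *Let the MDP be weakly communicating, and let Assumptions 3.1–3.3 hold. Then algorithm (3.2) has the following properties almost surely.*

*(i) The sequence $\{V_n\}$ is bounded, and all its limit points lie in $\mathcal V_\infty$. In particular, $BV_n\to r_*\mathbf 1$ and $f(V_n)\to r_*$.*

*(ii) From some iteration on, every policy greedy for $V_n$ is optimal.*

Part (i) is proved in Section 5.3. Part (ii) follows from it at once.

**Proof of Theorem 3.1(ii).** If $\pi$ is greedy for infinitely many $V_n$, then (2.1) gives $g_\pi=P_\pi^\infty BV_n$ for those $n$. Hence $g_\pi=r_*\mathbf 1$ by part (i). Since there are finitely many policies, the claim follows. ∎

The random rollout length cannot be replaced by a fixed one.

**Example 3.3** (fixed-length rollouts fail). Take $\tau\equiv m\ge2$ in (3.1). Place states $0,\dots,m-1$ on a cycle, where advancing to the next state earns reward $0$. At state $0$ the agent may instead stay and earn $1$. This MDP is unichain and communicating, with $r_*=1$.

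If $V_0(1)>V_0(0)+1$, advancing is strictly greedy. Every rollout then ends where it began, so each update adds the same constant to all components. The greedy policy never changes, and its reward rate is $0$. ∎

## 4 Convergence in General MDPs

We now drop weak communication. A scalar $f(V_n)$ cannot cancel reward rates that differ between states, so we describe the iterates after removing their drift. Put
$$t_n=1+\sum_{k<n}\alpha_k,\qquad z_n=-\mu\sum_{k<n}\alpha_kf(V_k),\qquad Y_n=V_n-z_n\mathbf 1.$$
The vectors $Y_n$ and $V_n$ have the same residuals and the same greedy policies.

**Assumption 4.1** (smaller step sizes). *For some $p>4$, we have $\alpha_n=O(t_n^{-p})$.*

This holds whenever $\alpha_n=O(n^{-a})$ with $a>4/5$. Indeed, we may take $a<1$. Then $t_n=O(n^{1-a})$, and $p=a/(1-a)$ works.

**Theorem 4.1** (convergence theorem). *Consider any finite MDP. Let Assumptions 3.2, 3.3, and 4.1 hold, and let $f$ either satisfy Assumption 3.1 or vanish identically. Then algorithm (3.2) has the following properties almost surely.*

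*(i) $BV_n\to g^*$, and $Y_n-\mu t_ng^*$ converges to a solution of (2.3), which may depend on the sample path.*

*(ii) From some iteration on, every policy greedy for $V_n$ is optimal.*

*(iii) If $g^*$ is constant and $f$ satisfies Assumption 3.1, then $V_n$ converges to a single point of $\mathcal V_\infty$.*

The proof is in Section 5.4.

**Remark 4.1.** In Example 3.1, the optimal reward rate from $(s,a)$ is $\sum_{s'}P(s'\mid s,a)g^*(s')$. By part (i), any policy $\pi$ that maximizes $Q_n$ belongs to $\Pi_g$ for large $n$. Part (ii) gives $P_\pi g_\pi=P_\pi g^*$. Thus $g_\pi=g^*$ in the original MDP as well. ∎

A *stochastic shortest path problem* has an absorbing, reward-free state $0$. A policy is *proper* if it reaches $0$ almost surely from every state. Suppose that a proper policy exists and that every improper policy has expected total reward $-\infty$ from some state. Then the optimal total reward $v^*$ is the unique solution of $Bv=0$ with $v(0)=0$ (Bertsekas and Tsitsiklis, 1991).

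**Corollary 4.1.** *In such a problem, run (3.1) with $f\equiv0$ and $V_0(0)=0$, under Assumptions 3.2 and 4.1. Then $V_n\to v^*$ almost surely.*

**Proof.** Applying (2.1) to $v^*$ gives $g^*=0$. Also $Y_n=V_n$, and (3.1) keeps $V_n(0)=0$. By Theorem 4.1(i), $V_n$ converges to a solution of $Bv=0$ with $v(0)=0$. ∎

## 5 Convergence Proofs (Theorems 3.1, 4.1)

Both proofs start from one inequality for the residual. The first then passes to a continuous-time limit, while the second works directly with the iterates.

### 5.1 Preliminaries

Write $b_n=BV_n$, and let $r_n,P_n,P_n^\infty,G_n,K_n$ denote the quantities associated with $\pi_n$. Put $\zeta_{n+1}=(P_n-I)\xi_{n+1}$. This sequence also satisfies Assumption 3.3. We have
$$b_{n+1}\ge B_{\pi_n}V_{n+1}=b_n+(P_n-I)(V_{n+1}-V_n).$$
By (3.2) and (2.4), it follows that
$$b_{n+1}\ge b_n+\alpha_n\big((K_n-I)b_n+\zeta_{n+1}\big). \tag{5.1}$$

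This is the undiscounted form of an inequality of Tsitsiklis (2002). With discounting, the corresponding matrix has row sums below one, and the negative part of the residual vanishes directly. Here $K_n$ is stochastic, so (5.1) by itself allows the smallest residual to stall below the optimal reward rate. The work below excludes this possibility.

### 5.2 A Limiting System and Its Bounded Trajectories

Fix an MDP and a function $f$ satisfying Assumption 3.1.

**Definition 5.1.** A Lipschitz function $v:(-\infty,0]\to\mathbb R^{\mathcal S}$ is a *limit trajectory* if there are measurable weights $\theta_\pi(t)\ge0$, summing to one, with the following properties. Writing $b=Bv$ and $\bar K=\sum_\pi\theta_\pi K_\pi$, for almost every $t$:

(a) $\theta_\pi(t)>0$ only if $\pi$ is greedy for $v(t)$;

(b) $\dot v=\sum_\pi\theta_\pi G_\pi b-\mu f(v)\mathbf 1$;

(c) $\dot b\ge(\bar K-I)b$.

**Lemma 5.1.** *If $g^*=r_*\mathbf 1$, then every bounded limit trajectory is constant and lies in $\mathcal V_\infty$.*

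**Proof.** Subtracting $r_*$ from the rewards and from $f$ preserves (a)–(c), so assume $r_*=0$. Following Abounadi et al. (2001) and Wan et al. (2024), we separate the effect of $f$ by setting
$$y(t)=v(t)+\mu\Big(\int_0^tf(v(t'))\,dt'\Big)\mathbf 1.$$
Then $By=b$, and $\operatorname{sp}(y(t))\le D$ for some constant $D$. By (b) and (2.4),
$$\dot y=\sum_\pi\theta_\pi G_\pi b=b+(\mu-1)\bar Kb. \tag{5.2}$$

*Step 1: $b\ge0$.* Let $\ell(t)=\min_sb_s(t)$. For almost every $t$, the derivative of $\ell$ equals that of any minimizing component, and this is nonnegative by (c). Thus $\ell$ is nondecreasing and has a finite limit $\gamma$ as $t\to-\infty$.

Put $\phi=b-\gamma\mathbf 1\ge0$. By (c), $\frac{d}{dt}(e^t\phi)\ge e^t\bar K\phi\ge0$. Fix $t\le0$ and $L>0$, and let $s$ minimize $b(t)$. Then
$$\max_{[t-L,t]}\phi_s\le e^L(\ell(t)-\gamma),\qquad\int_{t-L}^t(\bar K\phi)_s\le e^L(\ell(t)-\gamma).$$
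By (5.2), $\dot y=\mu\gamma\mathbf 1+\phi+(\mu-1)\bar K\phi$. Hence the increment $\Delta=y(t)-y(t-L)$ satisfies
$$\Delta_s\le\mu\gamma L+(L+\mu)e^L(\ell(t)-\gamma).$$

Let $\nu$ be an invariant distribution of $P_{\pi^*}$. By (2.2), $\nu^\top b\ge\nu^\top B_{\pi^*}y=\nu^\top B_{\pi^*}h^*=0$. Therefore $\nu^\top\phi\ge-\gamma$, and
$$\nu^\top\Delta\ge\mu\gamma L-\gamma L.$$
Since $\operatorname{sp}(\Delta)\le2D$, the last two displays give
$$-\gamma L\le2D+(L+\mu)e^L(\ell(t)-\gamma).$$
Let $t\to-\infty$ and then $L\to\infty$. We obtain $\gamma\ge0$.

*Step 2: $y$ is constant.* Let $h$ be any solution of $Bh=0$. By (a), (5.2), and (2.5), we have $\dot y\le(\bar K-I)(y-h)$. Hence $\max_s(y(t)-h)_s$ is nonincreasing in $t$.

Taking $h=h^*$ and using $\operatorname{sp}(y)\le D$ shows that $y$ is bounded below on $(-\infty,0]$. By Step 1, $\dot y\ge b\ge0$. Consequently $y_-=\lim_{t\to-\infty}y(t)$ exists and $b$ is integrable. Since $b(t)\to By_-$ as $t\to-\infty$, we have $By_-=0$.

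We may now take $h=y_-$, which gives $y(t)\le y_-$. Monotonicity of $y$ gives the reverse inequality. Thus $y\equiv y_-$ and $b\equiv0$.

*Step 3: $f(v)=0$.* By Assumption 3.1, $F(t)=f(v(t))$ satisfies $F(t)=f(y_-)-\mu u\int_0^tF$. So $F(t)=F(0)e^{-\mu ut}$. This is bounded on $(-\infty,0]$ only if $F\equiv0$, and then $v\equiv y_-$. ∎

### 5.3 Weakly Communicating MDPs (Theorem 3.1(i))

We rescale the iterates in the manner of Borkar and Meyn (2000), but look backward in time. Let $c_n=1+\max_{k\le n}\|V_k\|$ and $\omega=\lim_n1/c_n\in[0,1]$.

**Lemma 5.2.** *Under Assumptions 3.1–3.3, the following holds almost surely. Every sequence of indices $n_i\to\infty$ has a subsequence along which:*

*(i) $f(c_{n_i}\,\cdot)/c_{n_i}$ converges locally uniformly to a function $\bar f$ that satisfies Assumption 3.1, with $\bar f(0)=\omega f(0)$;*

*(ii) $V_{n_i}/c_{n_i}\to v(0)$, where $v$ is a bounded limit trajectory for $\bar f$ and the MDP with rewards $\omega r$.*

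**Proof.** Part (i) follows from the Arzelà–Ascoli theorem, since the rescaled functions have the same Lipschitz constant and the same $u$ as $f$.

The series $\sum_k\alpha_k\xi_{k+1}/c_k$ and $\sum_k\alpha_k\zeta_{k+1}/c_k$ are martingales bounded in $L^2$. Fix a sample path on which both converge. Because $c_k$ is nondecreasing, summation by parts gives, for $m\le m'\le n$,
$$\frac1{c_n}\Big\|\sum_{k=m}^{m'-1}\alpha_k\xi_{k+1}\Big\|\le2\sup_{j\ge m}\Big\|\sum_{k\ge j}\frac{\alpha_k\xi_{k+1}}{c_k}\Big\|. \tag{5.3}$$
The right side tends to zero as $m\to\infty$. The same holds for $\zeta$.

For $t\le0$ with $t_k\le t_{n_i}+t<t_{k+1}$, define
$$v^i(t)=V_k/c_{n_i},\qquad\theta^i_\pi(t)=\mathbb 1\{\pi_k=\pi\}.$$
Use $k=0$ at all earlier times. Then $\|v^i\|\le1$. For $k\le n_i$, the drift in (3.2) divided by $c_{n_i}$ is bounded by a constant $C$. By (5.3), on every bounded interval,
$$\|v^i(t)-v^i(t')\|\le C|t-t'|+o(1)$$
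uniformly as $i\to\infty$. Along a subsequence, therefore, $v^i$ converges locally uniformly to a bounded Lipschitz function $v$. Along a further subsequence, each $\theta^i_\pi$ converges weak-star in $L^\infty$ to some $\theta_\pi\ge0$, and these limits sum to one.

Let $B^\omega$ and $B^\omega_\pi$ be the residuals for rewards $\omega r$. The interpolants of $BV_k/c_{n_i}$ and $B_\pi V_k/c_{n_i}$ converge locally uniformly to $B^\omega v$ and $B^\omega_\pi v$. Passing to the limit in $\mathbb 1\{\pi_k=\pi\}(BV_k-B_\pi V_k)=0$ gives (a).

Finally, sum (3.2) and (5.1) over the indices of any bounded time interval and divide by $c_{n_i}$. The noise terms vanish by (5.3). The limits are the integrated forms of (b) and (c), and differentiation gives (b) and (c) almost everywhere. ∎

**Proof of Theorem 3.1(i).** Fix a sample path as in Lemma 5.2, and suppose that $c_n\to\infty$. Then $\omega=0$, and we can choose $n_i\to\infty$ with $c_{n_i}=1+\|V_{n_i}\|$. Lemma 5.2 yields a bounded limit trajectory for zero rewards with $\|v(0)\|=1$.

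By Lemma 5.1, $\max_\pi P_\pi v(0)=v(0)$ and $\bar f(v(0))=0$. By Lemma 2.1, $v(0)=c\mathbf 1$ for some $c$. But then $0=\bar f(c\mathbf 1)=uc$, so $v(0)=0$. This contradiction shows that $\{V_n\}$ is bounded and $\omega>0$.

Now let $V_{n_i}\to V$. In Lemma 5.2 we have $v(0)=\omega V$ and $\bar f=\omega f(\cdot/\omega)$. The MDP with rewards $\omega r$ has optimal reward rate $\omega r_*$. Lemma 5.1 gives $\omega BV=\omega r_*\mathbf 1$ and $\omega f(V)=\omega r_*$. Hence $V\in\mathcal V_\infty$. ∎

### 5.4 General MDPs (Theorem 4.1)

The hypotheses of Theorem 4.1 are in force throughout this subsection. We first reduce the noise to a summable perturbation by subtracting its running average, as in Bravo and Cominetti (2024). Let $W_0=U_0=0$ and
$$W_{n+1}=(1-\alpha_n)W_n+\alpha_n\xi_{n+1},\qquad U_{n+1}=(1-\alpha_n)U_n+\alpha_n\zeta_{n+1}.$$
Define
$$X_n=Y_n-W_n,\qquad e_n=b_n-U_n,\qquad\epsilon_n=\|W_n\|+\|U_n\|,$$
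and the stochastic matrices $M_n=(1-\alpha_n)I+\alpha_nK_n$.

We have $Y_{n+1}=Y_n+\alpha_n(G_nb_n+\xi_{n+1})$ and $G_nb_n=G_nr_n+(K_n-I)Y_n$. Together with (5.1), these identities give
$$X_{n+1}=X_n+\alpha_n(G_nb_n+W_n), \tag{5.4}$$
$$X_{n+1}=M_nX_n+\alpha_n(G_nr_n+K_nW_n), \tag{5.5}$$
$$e_{n+1}\ge M_ne_n-\alpha_n\epsilon_n. \tag{5.6}$$

**Lemma 5.3.** *Almost surely, $\sum_n\alpha_n\epsilon_n<\infty$ and $\epsilon_n\to0$.*

**Proof.** Since $t_{n+1}\le2t_n$, integral comparison shows that $\sum_n\alpha_nt_n^{-q}<\infty$ for every $q>1$. Write $|\cdot|_2=(\mathbb E\|\cdot\|^2)^{1/2}$ and $a_n=1+\max_{k\le n}|Y_k|_2$. These numbers are finite by induction.

If $f\equiv0$, then $z_n=0$. Otherwise,
$$z_{n+1}=(1-\mu u\alpha_n)z_n-\mu\alpha_nf(Y_n).$$
For large $n$, this is a convex combination of $z_n$ and $-f(Y_n)/u$. In both cases $|z_n|_2\le Ca_n$. Assumption 3.3 then gives $|\xi_{n+1}|_2+|\zeta_{n+1}|_2\le Ca_n$.

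By orthogonality of martingale differences,
$$|\epsilon_n|_2^2\le Ca_n^2\sum_{k<n}\alpha_k^2e^{-(t_n-t_{k+1})}\le C'a_n^2t_n^{-p}. \tag{5.7}$$
The last step uses $\alpha_k\le Ct_k^{-p}\le Ct_n^{-p}(1+t_n-t_k)^p$ and integral comparison.

From (5.5), $\|X_{n+1}\|\le\|X_n\|+\alpha_n(C+\epsilon_n)$. Therefore
$$|Y_n|_2\le Ct_n+C\sum_{k<n}\alpha_kt_k^{-p/2}a_k+Ct_n^{-p/2}a_n.$$
Split the sum at a sufficiently large fixed index. This gives $|Y_n|_2\le C't_n+a_n/2$ for all $n$, and hence $a_n=O(t_n)$. Now (5.7) yields $\mathbb E\epsilon_n=O(t_n^{1-p/2})$. As $p>4$, the series $\sum_n\alpha_n\epsilon_n$ has finite expectation.

Also, $\sum_n\alpha_n^2|\xi_{n+1}|_2^2\le C\sum_n\alpha_nt_n^{2-p}<\infty$. Hence both series in
$$W_n=\sum_{k<n}\alpha_k\xi_{k+1}-\sum_{k<n}\alpha_kW_k$$
converge almost surely. The limit of $W_n$ is zero, because $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n\|W_n\|<\infty$. The same argument applies to $U_n$. ∎

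Fix a sample path on which Lemma 5.3 holds. All remaining arguments are deterministic, and constants may depend on this path. Put $d_n=e_n-\sum_{k\ge n}\alpha_k\epsilon_k$. By (5.6),
$$d_{n+1}\ge M_nd_n,\qquad\eta_n:=\|d_n-b_n\|\to0. \tag{5.8}$$
In particular, $d_n$ and $b_n$ are bounded below.

The next lemma is the main estimate. Its proof uses a backward Markov chain and a quadratic martingale bound, both familiar from the theory of products of stochastic matrices (Blackwell, 1945; Touri and Nedić, 2014). It also uses the bound of Hoffman (1952): for each matrix $A$ there is a constant $C_A$ such that every nonempty set $\{w:Aw\le c\}$ contains a point with $\|w\|\le C_A\|(-c)^+\|$.

**Lemma 5.4.** *As $n\to\infty$, $\ \mu b_n\ge Y_n/t_n-o(1)$.*

**Proof.** *Step 1: bounded substitutes for the iterates.* Consider the linear inequalities in $w$,
$$r(s,a)+\sum_{s'}P(s'\mid s,a)w(s')-w(s)\le b_n(s)\qquad\text{for all }(s,a).$$
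They are satisfied by $w=Y_n$. Their matrix does not depend on $n$, and $b_n$ is bounded below. By Hoffman's bound, they have solutions $w_n$ with $\sup_n\|w_n\|<\infty$.

Choose $C_1$ with $Bw_n\le C_1$ for all $n$, and let $\beta_n=\min\{d_n,C_1\mathbf 1\}$. The sequence $\beta_n$ is bounded, and (5.8) gives
$$\beta_{n+1}\ge M_n\beta_n,\qquad B_\pi w_n\le\beta_n+\eta_n\quad\text{for all }\pi. \tag{5.9}$$
Take the second inequality at index $m$ with $\pi=\pi_k$, and multiply it by $G_k$. By (2.4), for all $k$ and $m$,
$$G_kr_k\le\mu(\beta_m+\eta_m)+(K_k-I)\psi_m,\qquad\psi_m:=(\mu-1)\beta_m-w_m. \tag{5.10}$$
Let $C_2=2\sup_m\|\psi_m\|<\infty$.

*Step 2: a backward chain.* Choose $n_0$ so that $\alpha_k\le1/2$ for $k\ge n_0$. Fix $L\ge1$, and choose $n_0<n_1<\cdots$ with $L\le t_{n_{j+1}}-t_{n_j}\le L+1$. Fix $N>n_0$ and a state $s$. Let $J$ be the largest index with $n_J\le N$, so that $J\le t_N/L$.

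Define an auxiliary Markov chain by $Z_N=s$ and $Z_k\sim M_k(Z_{k+1},\cdot)$ for $k=N-1,\dots,n_0$. Write $\mathsf E$ for expectation over this chain. Iterating (5.5) and using Lemma 5.3,
$$X_N(s)\le\sum_{k=n_0}^{N-1}\alpha_k\,\mathsf E\,(G_kr_k)(Z_{k+1})+C. \tag{5.11}$$

Consider one block, with $m=n_j$, $m'=n_{j+1}$, and $j<J$. Since $\alpha_k(K_k-I)=M_k-I$,
$$\alpha_k\,\mathsf E\,\big((K_k-I)\psi_m\big)(Z_{k+1})=\mathsf E\,\psi_m(Z_k)-\mathsf E\,\psi_m(Z_{k+1}).$$
These terms telescope. By (5.10), the block contributes to (5.11) at most
$$\mu\sum_{k=m}^{m'-1}\alpha_k\big(\mathsf E\,\beta_m(Z_{k+1})+\eta_m\big)+C_2. \tag{5.12}$$

*Step 3: comparison with $\beta_N(s)$.* Put $H_k=C_1-\beta_k(Z_k)$. These variables are nonnegative and uniformly bounded. By (5.9), $\mathsf E[H_i\mid Z_k]\ge H_k$ for $i\le k$. Therefore
$$\mathsf E(H_i-H_k)^2\le\mathsf EH_i^2-\mathsf EH_k^2,\qquad i\le k.$$
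In particular, $\mathsf EH_k^2$ is nonincreasing in $k$. The numbers $\delta_j=\mathsf EH_{n_j}^2-\mathsf EH_{n_{j+1}}^2$ are thus nonnegative, and $\sum_{j<J}\delta_j\le C_3$ for a constant independent of $N$, $s$, and $L$.

Let $m<k\le m'$. Given $Z_k$, the event $Z_m=Z_k$ has probability at least $\prod_{i=m}^{k-1}(1-\alpha_i)\ge e^{-2(L+1)}$. On this event, $H_m-H_k=\beta_k(Z_k)-\beta_m(Z_k)$. Hence
$$\mathsf E\big(\beta_m(Z_k)-\beta_k(Z_k)\big)^2\le e^{2(L+1)}\delta_j.$$
By (5.9), $\mathsf E\,\beta_k(Z_k)\le\beta_N(s)$. We conclude that
$$\mathsf E\,\beta_m(Z_k)\le\beta_N(s)+e^{L+1}\sqrt{\delta_j}. \tag{5.13}$$

*Step 4: summation.* Insert (5.13) into (5.12), sum over $j<J$, and apply the Cauchy–Schwarz inequality. The last, incomplete block contributes $O(L)$. Since $\beta_N$ is bounded, we obtain
$$X_N(s)\le\mu t_N\beta_N(s)+C_2J+\mu(L+1)\Big(e^{L+1}\sqrt{C_3J}+\sum_{j<J}\eta_{n_j}\Big)+O(L).$$
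Divide by $t_N$. Since $J\le t_N/L$ and $\eta_n\to0$,
$$\limsup_{N\to\infty}\big(X_N(s)/t_N-\mu\beta_N(s)\big)\le C_2/L.$$
Here $L$ is arbitrary, $\beta_N\le b_N+\eta_N$, and $Y_N-X_N\to0$. The lemma follows. ∎

We can now identify the drift. Put $x_n=X_n-h^*-\mu t_ng^*$.

**Lemma 5.5.** *The sequence $\{x_n\}$ is bounded above, and $Y_n/t_n\to\mu g^*$.*

**Proof.** By (2.2), $G_\pi B_\pi(h^*+\mu t_ng^*)\le G_\pi g^*\le\mu g^*$ for every $\pi$. Equation (5.5) can be written as
$$X_{n+1}=X_n+\alpha_n(G_nB_{\pi_n}X_n+K_nW_n).$$
With (2.5), this gives $x_{n+1}\le M_nx_n+\alpha_n\epsilon_n$. So $\{x_n\}$ is bounded above.

For the lower bound, we estimate the two parts of $G_nb_n=b_n+(\mu-1)K_nb_n$. First, by (2.2),
$$b_n\ge B_{\pi^*}Y_n\ge g^*+(P_{\pi^*}-I)x_n-o(1).$$
Second, $(K_n-I)Y_n=G_n(b_n-r_n)$ is bounded below. Lemma 5.4 therefore gives
$$K_nb_n\ge\frac{K_nY_n}{\mu t_n}-o(1)\ge\frac{Y_n}{\mu t_n}-o(1)\ge g^*+\frac{x_n}{\mu t_n}-o(1).$$
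Substitute both estimates into (5.4), and use $(\mu-1)/\mu=\lambda$:
$$x_{n+1}\ge\Big(\big(1-\alpha_n+\lambda\alpha_n/t_n\big)I+\alpha_nP_{\pi^*}\Big)x_n-o(\alpha_n).$$
This matrix is nonnegative and has row sums $1+\lambda\alpha_n/t_n$. Thus $q_n=\min_sx_n(s)/t_n$ satisfies
$$q_{n+1}\ge\Big(1-(1-\lambda)\frac{\alpha_n}{t_{n+1}}\Big)q_n-o\Big(\frac{\alpha_n}{t_{n+1}}\Big).$$
Since $\lambda<1$ and $\sum_n\alpha_n/t_{n+1}=\infty$, we get $\liminf_nq_n\ge0$. Together with the upper bound, this shows that $x_n/t_n\to0$. ∎

**Proof of Theorem 4.1.** We begin with part (ii). By Lemmas 5.4 and 5.5,
$$b_n\ge g^*-o(1). \tag{5.14}$$
Let $\pi$ be greedy for infinitely many $n$. For those $n$, the vector $(P_\pi-I)Y_n=b_n-r_\pi$ is bounded below. Dividing by $t_n$ gives $P_\pi g^*\ge g^*$, so $\pi\in\Pi_g$ by (2.2). Now (2.1) and (5.14) yield $g_\pi\ge P_\pi^\infty g^*=g^*$. There are finitely many policies. Hence, for all large $n$, every greedy policy is optimal and lies in $\Pi_g$.

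For part (i), consider only such $n$. Then
$$K_ng^*=g^*,\qquad G_ng^*=\mu g^*,\qquad P_n^\infty(b_n-g^*)=0.$$
Because $\lambda>0$, the matrix $K_\pi$ is positive wherever $P_\pi^\infty$ is. So there is $c\in(0,1)$ with $K_\pi\ge cP_\pi^\infty$ entrywise for all $\pi$. Put $\kappa_n=\|(g^*-e_n)^+\|$. Splitting $K_n=cP_n^\infty+(K_n-cP_n^\infty)$, we find
$$K_n(e_n-g^*)\ge-c\epsilon_n-(1-c)\kappa_n.$$
By (5.6), $\kappa_{n+1}\le(1-c\alpha_n)\kappa_n+2\alpha_n\epsilon_n$. Summing over $n$ shows that $\sum_n\alpha_n\kappa_n<\infty$.

By (5.4),
$$x_{n+1}-x_n=\alpha_n\big(G_n(b_n-g^*)+W_n\big)\ge-\mu\alpha_n(\kappa_n+\epsilon_n). \tag{5.15}$$
Each component of $x_n$ is thus bounded above and has summable negative increments. Therefore $x_n$ converges, and so does $h_n:=Y_n-\mu t_ng^*$. Call the latter limit $h$.

As $\pi_n\in\Pi_g$, we have $b_n=\max_{\pi\in\Pi_g}B_\pi h_n$. Hence $b_n\to b_\infty:=\max_{\pi\in\Pi_g}B_\pi h$, and $b_\infty\ge g^*$ by (5.14). Since $G_n\ge I$ entrywise, the equality in (5.15) gives
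$$x_{n+1}-x_n\ge\alpha_n\big(b_\infty-g^*-o(1)\big).$$
Convergence of $x_n$ and $\sum_n\alpha_n=\infty$ force $b_\infty=g^*$. This proves (i).

For part (iii), write $V_n=h_n+\tilde z_n\mathbf 1$ with $\tilde z_n=z_n+\mu t_nr_*$. Then
$$\tilde z_{n+1}=(1-\mu u\alpha_n)\tilde z_n+\mu\alpha_n\big(r_*-f(h_n)\big).$$
It follows that $\tilde z_n\to(r_*-f(h))/u$. Thus $V_n$ converges to $h+u^{-1}(r_*-f(h))\mathbf 1$, which belongs to $\mathcal V_\infty$. ∎

## 6 Conclusions and Discussion

Optimistic TD(λ) policy iteration needs neither discounting nor guaranteed termination. In weakly communicating MDPs it converges under the Robbins–Monro conditions. With the step sizes of Assumption 4.1, it finds optimal policies in every finite average-reward MDP, without knowing the chain structure.

Three questions remain. First, we do not know whether the exponent $4/5$ is necessary, or whether Theorem 4.1(ii) holds under Assumption 3.2 alone. Second, the proofs give no useful finite-time bound. Third, inequality (5.1) requires all components to have the same mean step size. Example 3.2 achieves this on one trajectory by discarding some segments. The discounted counterexamples of Chen (2026) suggest that using every segment would require reweighting.
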